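# On Posterior Sampling for Sparse Attractive Gaussian Fields: Denoising Model-Generated Lattice Data at Every Noise Level

Claude

*Autonomous unpublished manuscript*

## Abstract

Restricting a spatially smooth Gaussian to sparse vectors yields a posterior with exponentially many components, which information projection methods approximate by a single one. We show that in lattice denoising the full posterior can be sampled efficiently. The domain is any set of $d$ sites in $\mathbb Z^D$, with $D$ fixed. The base is a centered attractive Gaussian with neighbor interactions, whose normalized precision has smallest eigenvalue at least a fixed $\gamma>0$. Sites are observed in independent Gaussian noise, and the data are generated by the model. For spike and slab priors we sample the posterior to expected total variation error $\delta$ in time $d\,(d/\delta)^{o(1)}$, uniformly over noise levels and inclusion weights. For the restriction to exactly $k$ nonzero entries, the expected time is $kd\,(d/\delta)^{o(1)}$, for every $k$. With arbitrary data, the latter problem is NP-hard already for $D=3$. The proof shows that two posterior samples differ in small clusters, which can be exchanged one block at a time.

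## 1 Introduction

Brain images and other spatial signals are often believed to be both sparse and smooth. Koyejo, Khanna, Ghosh and Poldrack [1] express the two beliefs by restricting a Gaussian, whose precision comes from the voxel graph, to $k$-sparse vectors. The posterior is then a mixture over $\binom dk$ supports. They regard this mixture as intractable and replace it by one component, as does the sequel [2]. This discards all uncertainty about which voxels are active.

We ask whether the mixture itself can be sampled. It is not log-concave. A voxel near its inclusion threshold can also respond arbitrarily steeply to its neighbors, so the usual weak dependence conditions fail. Indeed, adversarial data make the problem NP-hard. We show that data generated by the model are very unlikely to be of this kind.

Throughout, the base is an attractive lattice Gaussian with fixed $D$ and $\gamma$ (Assumption 1), and sites are observed separately in Gaussian noise. For model-generated data, our contributions are:

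- We sample the spike and slab posterior in almost linear time, at all noise levels and inclusion weights. The same bound on the number of block updates holds for all Gaussian scale mixtures (Section 2).
- We prove an exponential tail bound for the clusters on which two posterior samples disagree, and show that any such bound gives fast relaxation of a block Gibbs sampler from warm starts (Section 2.1).

For the restriction to exactly $k$ nonzero entries:

- We sample the posterior for model-generated data with an additional factor $k$ in expected time (Section 3).
- We show that the problem is NP-hard for arbitrary data (Section 3.1).

The results cover voxelwise activation maps, with unequal noise levels and missing voxels. They do not cover the dense regression designs or the singular Laplacian used in the experiments of [1]. All proofs appear in the supplement.

### 1.1 Preliminaries

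Let $\mathsf V\subset\mathbb Z^D$ have $d$ sites. Distances are in $\ell_\infty$, and sites at distance one are *neighbors*, so degrees are less than $\Delta=3^D$. We write $\mathsf B(v,r)$ for the ball in $\mathsf V$, and $\partial\mathsf A$ for the sites outside $\mathsf A$ with a neighbor in $\mathsf A$. Norms are Euclidean or spectral, and TV is total variation distance.

**Assumption 1.** *The base precision is $\Lambda=I-W$. The matrix $W$ is symmetric and entrywise nonnegative, $w_{uv}=0$ unless $u,v$ are neighbors, and $\|W\|\le1-\gamma$ for a fixed $\gamma\in(0,1)$.*

The unit diagonal is a choice of scale. For example, a normalized graph Laplacian plus $\epsilon I$, divided by $1+\epsilon$, satisfies the assumption with $\gamma=\epsilon/(1+\epsilon)$. Any fixed $\gamma$ is allowed, however small.

**Condition 2.** *Each site has a Gaussian scale mixture*
$$\rho_v(dx)=\epsilon_v\delta_0(dx)+\Big(\int_{[0,\infty)}e^{-ax^2/2}\chi_v(da)\Big)dx,$$
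*where $\epsilon_v\ge0$, $\chi_v$ is a nonnegative measure, and $0<\int e^{-x^2/2}d\rho_v<\infty$.*

The *spike and slab* case [3] is $\rho_v=\delta_0+\lambda_v\,dx$. Laplace and horseshoe [4] factors also qualify. The model is
$$p(dx)\propto e^{-x^\top\Lambda x/2}\prod_v\rho_v(dx_v),\qquad y_v=\tau_vx_v+z_v, \tag{1}$$
with independent standard normal $z_v$ and arbitrary known $\tau_v\ge0$.

Positive constants $C,c$ depend only on $D,\gamma$ and may change from line to line. Running times count real arithmetic operations, exponentials, square roots, and uniform or normal draws.

A distribution is *attractive* if it has the form $\exp(\sum_{u<v}J_{uv}x_ux_v)\prod_v\nu_v(dx_v)$, up to normalization, with all $J_{uv}\ge0$. In (1), the prior, the posterior and the joint law of $(x,y)$ are attractive. We use two standard facts.

- *FKG inequality* [5]. Under an attractive law, increasing square-integrable functions have nonnegative covariance. Consequently, conditional laws increase stochastically with the values conditioned on.
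- *Counting connected sets* [6]. In a graph of degree at most $\Delta$, at most $(e\Delta)^m$ connected sets of size $m$ contain a given vertex.

## 2 Posterior inference for structured variables

For $\delta\in(0,1)$, put
$$n=3+\log(d/\delta),\qquad \Phi=\exp\big(Cn^{D/(D+1)}\log n\big)=(d/\delta)^{o(1)}.$$
A *block step* on $\mathsf U\subseteq\mathsf V$ chooses uniformly one of the lattice cubes with $R$ sites per side that meet $\mathsf U$. It resamples the sites of $\mathsf U$ in that cube from their conditional law. Our algorithm assembles the model one factor at a time and repairs the sample locally.

**Algorithm 1.** Set $R=\lceil n^{1/(D+1)}\rceil$ and $r=\lceil Cn\rceil$.

1. Start from $x=0$ and the model in which every $\rho_v$ is $\delta_0$ and every $\tau_v$ is zero.
2. Install the true $\rho_v$, one site at a time. Then install the true $(\tau_v,y_v)$, one site at a time.
3. After each installation at $v$, resample $x_v$ given the other coordinates. Then take $\lceil\Phi\rceil$ block steps on $\mathsf B(v,r)$. Both operations use the current posterior.

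**Theorem 3.** *Suppose Assumption 1 and Condition 2 hold, and $y$ is generated by (1). With suitable constants, the output law $q(\cdot|y)$ of Algorithm 1 satisfies*
$$\mathbb E_y\,\mathrm{TV}\big(q(\cdot|y),p(\cdot|y)\big)\le\delta.$$
*The algorithm makes at most $d\,\Phi$ conditional updates, each on at most $Cn^{D/(D+1)}$ sites. For spike and slab priors, its total running time is at most $d\,\Phi$. No constant depends on the $\rho_v$ or the $\tau_v$.*

Applying the theorem with $\delta^2$ gives error at most $\delta$ with probability $1-\delta$ over the data. To our knowledge, no polynomial time guarantee was previously known for these posteriors over this range of parameters.

Existing provable samplers for sparse regression [7, 8, 9] allow dense designs, but their priors have no spatial interaction. The closest algorithmic work is that of El Alaoui, Eldan, Gheissari and Piana [10] on the Ising model with independent random fields. Assuming weak spatial mixing in expectation, they obtain polynomial time with a model-dependent exponent. Assuming strong spatial mixing in expectation, they obtain almost linear time. We borrow their site-by-site construction. Here the variables are unbounded, the fields are dependent, and we reach almost linear time without assuming any spatial mixing of the posterior.

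### 2.1 Inference via disagreement clusters

Let $\nu$ be attractive, with couplings $w_{uv}\in[0,1]$ between neighbors only. Draw $x,x'$ independently from $\nu$ and set $\xi=x-x'$. Given these, *open* each edge $uv$ independently with probability
$$1-\exp\big(-w_{uv}(\xi_u\xi_v)_+\big).$$
The open components are called *clusters*. We write $\mathsf K_v$ for the cluster of $v$, and $u\leftrightarrow v$ if $u\in\mathsf K_v$. This is the two-replica representation of Chayes, Machta and Redner [11], also known as cluster swapping [12]. Define
$$\mathrm{load}(\mathsf K)=|\mathsf K|+\|\xi_{\mathsf K}\|^2 .$$

In the next result we also allow $\tau_v=\infty$, meaning that $y_v=x_v$ is observed exactly.

**Theorem 4.** *Under Assumption 1 and Condition 2, draw $y$ from (1) and form the clusters of $\nu=p(\cdot|y)$. For every site $v$ and every $\ell\ge0$,*
$$\mathbb P\big(\mathrm{load}(\mathsf K_v)>\ell\big)\le Ce^{-c\ell}.$$

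Conditioning on data can create long-range dependence in general. Rebeschini and van Handel [13] give examples, and show that monotonicity can prevent this. Our first step uses FKG to pass decay of correlations to the posterior on average, an idea that also appears in [10]. That step only bounds the diameter of a cluster. Bounding its load requires separating the contributions of distant regions.

The second ingredient makes no use of the statistical model.

**Theorem 5.** *Let $\nu$ be as above on a finite set $\mathsf U\subset\mathbb Z^D$, and let $P$ be its block step with side $R$. Let $\beta_\ell(\nu)$ be the probability that some cluster has load greater than $\ell$. For every measurable $F$ with values in $[0,1]$ and every $t\ge0$,*
$$\mathrm{Var}_\nu(P^tF)\le\beta_\ell(\nu)+e^{-t/T},\qquad T=(2R|\mathsf U|)^{C(1+\ell/R)}.$$

The proof is a canonical path argument in the spirit of Jerrum and Sinclair [14]. Disagreement percolation has been used for Poincaré inequalities in [15]. Here we pay only for the edges of a single cluster that cross block boundaries, which gives the exponent $\ell/R$. Thus, on a window of polylogarithmic size, inverse polynomial accuracy takes subpolynomial time.

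## 3 Posterior inference for sparse structure

For $1\le k\le d$, the prior of [1] is the restriction of the base to the union of the $k$-dimensional coordinate subspaces:
$$p_k(dx)\propto e^{-x^\top\Lambda x/2}\sum_{|\mathsf s|=k}dx_{\mathsf s}\,\delta_0(dx_{\mathsf V\setminus\mathsf s}).$$
The cardinality constraint destroys attractiveness, so Theorem 3 does not apply directly. Let $p^\lambda$ be the spike and slab prior with all $\lambda_v=\lambda$, and let $N=|\mathrm{supp}(x)|$. Then $p_k=p^\lambda(\cdot\mid N=k)$. We must rule out that $N$ jumps past $k$ as $\lambda$ increases.

**Lemma 6.** *Under Assumption 1, for every $\lambda>0$,*
$$p^\lambda(N=k)\ge\frac\gamma k\,p^\lambda(N\ge k)\,p^\lambda(N<k).$$

We obtain this by comparing the Gibbs sampler of $p^\lambda$ with that of the base. Caputo, Martinelli and Toninelli [16] proved a comparison of this kind for pinned one-dimensional polymers.

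**Theorem 7.** *Suppose Assumption 1 holds, $x\sim p_k$, and $y_v=\tau_vx_v+z_v$. There is an algorithm whose output law satisfies*
$$\mathbb E_y\,\mathrm{TV}\big(q(\cdot|y),p_k(\cdot|y)\big)\le\delta.$$
*Its running time, averaged over $y$ and its own randomness, is at most $kd\,\Phi$. The constants do not depend on $k$ or the $\tau_v$.*

In particular, all posterior inclusion probabilities can be estimated to inverse polynomial additive accuracy in polynomial time, with high probability over the data.

### 3.1 Arbitrary data

The average over $y$ in Theorem 7 cannot be removed.

**Theorem 8.** *Fix $D=3$, $\gamma=1/2$ and all $\tau_v=1$. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial time algorithm samples the support of $p_k(\cdot|y)$ within total variation $1/4$ for all rational inputs $(\mathsf V,W,k,y)$ satisfying Assumption 1.*

We do not use the submodularity statement in [1, Theorem 8], which fails for correlated bases. For two sites with coupling $w>0$, its objective satisfies
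$$J(\{1,2\})+J(\emptyset)-J(\{1\})-J(\{2\})=-\tfrac12\log(1-w^2)>0.$$

## 4 Conclusion

For denoising on a lattice with a uniformly positive definite attractive base, the sparse posterior need not be collapsed to one support. When the data follow the model, it can be sampled at every sparsity and noise level. The result is asymptotic, and we have not optimized the dependence on $D$ and $\gamma$. Dense designs, singular bases and graphs of exponential growth are not settled here.

# Supplement

## Preliminaries

We first collect bounds that the prior inherits from its base. Conditional laws are defined by the formula in (1) for all boundary values.

**Lemma 9.** *Under Assumption 1 and Condition 2:*

*(a) $\mathrm{Cov}(x_u,x_v)\le(1-\gamma)^{\mathrm{dist}(u,v)}/\gamma$.*

*(b) $\mathbb E\exp(\theta\gamma\|x_{\mathsf A}\|^2/4)\le2^{\theta|\mathsf A|/2}$ for $0\le\theta\le1$.*

*(c) If $\mathrm{dist}(\mathsf A,\mathsf B)\ge r\ge2$, then*
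$$\mathrm{TV}\big(p(x_{\mathsf B}|x_{\mathsf A}=b),\,p(x_{\mathsf B}|x_{\mathsf A}=0)\big)\le C|\mathsf B|e^{-cr}(1+\|b\|).$$

*Proof.* Condition on the mixture variables $a_v$, with $a_v=\infty$ representing the spike. Then $x$ is a centered Gaussian with covariance
$$\Sigma^a=\sum_{j\ge0}(EW)^jE,\qquad E=\mathrm{diag}\big(1/(1+a_v)\big).$$
Thus $0\le\Sigma^a\le\sum_jW^j$ entrywise, and $\|\Sigma^a\|\le1/\gamma$. This proves (a). It also bounds the expectation in (b) by $(1-\theta/2)^{-|\mathsf A|/2}$, which is at most $2^{\theta|\mathsf A|/2}$.

For (c), extend $b$ by zero. Given $x_{\mathsf A}=b$, the other coordinates are a mixture of Gaussians with means $\Sigma^aWb$, where we set $a=\infty$ on $\mathsf A$. Their conditional mean $m(b)$ therefore satisfies $|m(b)|\le\sum_{j\ge1}W^j|b|$ entrywise. Hence
$$\|m(b)\|\le\|b\|/\gamma,\qquad |m_u(b)|\le(1-\gamma)^{\mathrm{dist}(u,\mathsf A)}\|b\|/\gamma. \tag{2}$$

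The law with boundary value $|b|$ stochastically dominates those with values $b$ and $0$. Couple both monotonically with it. By (2), their respective values $\zeta,\zeta'$ on $\partial\mathsf B$ satisfy
$$\mathbb E\|\zeta-\zeta'\|\le3|\partial\mathsf B|(1-\gamma)^{r-1}\|b\|/\gamma.$$
Also $\mathbb E\|\zeta'\|\le(|\partial\mathsf B|/\gamma)^{1/2}$.

Given $\zeta$ and $\zeta'$, the two laws of $x_{\mathsf B}$ are linear exponential tilts of one another. Their symmetrized relative entropy is the inner product of $W(\zeta-\zeta')$ with the difference of their means. By (2), it is at most $\|\zeta-\zeta'\|(\|\zeta\|+\|\zeta'\|)/\gamma$. Pinsker's inequality and Cauchy–Schwarz bound the distance in (c) by
$$\Big[\gamma^{-1}\,\mathbb E\|\zeta-\zeta'\|\,\big(\mathbb E\|\zeta-\zeta'\|+2\mathbb E\|\zeta'\|\big)\Big]^{1/2},$$
which gives the claim. $\square$

Let $\omega$ be the set of open edges, and let $\mu_\omega$ be the sub-probability law of $(x,x')$ on the event that the open set equals $\omega$.

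**Lemma 10** (cf. [11, 12]). *The measure $\mu_\omega$ is invariant under exchanging $x$ and $x'$ on any union of clusters of $\omega$. Consequently, when $\nu$ has second moments,*
$$2\,\mathrm{Cov}_\nu(x_u,x_v)=\mathbb E\big[|\xi_u\xi_v|\,1\{u\leftrightarrow v\}\big], \tag{3}$$
*and for disjoint $\mathsf A,\mathsf B$,*
$$\mathrm{TV}\big(\nu(x_{\mathsf A},x_{\mathsf B}),\,\nu(x_{\mathsf A})\otimes\nu(x_{\mathsf B})\big)\le\mathbb P(\mathsf A\leftrightarrow\mathsf B). \tag{4}$$

*Proof.* The site factors are symmetric in the two samples. A closed edge contributes the factor
$$\exp\big(w_{uv}\min\{x_ux_v+x'_ux'_v,\ x_ux'_v+x'_ux_v\}\big),$$
which is invariant under an exchange at either endpoint. An open edge contributes this factor times
$$\exp\big(w_{uv}(\xi_u\xi_v)_+\big)-1, \tag{5}$$
which is invariant under an exchange at both endpoints. This proves invariance.

On a cluster, $\xi$ has constant sign. If $u\not\leftrightarrow v$, exchanging $\mathsf K_u$ reverses the sign of $\xi_u\xi_v$. This gives (3).

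For (4), exchange all clusters meeting $\mathsf A$. The resulting first sample has law $\nu$. It agrees with $(x'_{\mathsf A},x_{\mathsf B})$ on $\mathsf A\cup\mathsf B$ unless $\mathsf A\leftrightarrow\mathsf B$. $\square$

## Posterior inference for structured variables

**Lemma 11.** *In the setting of Theorem 4, $\mathbb P(u\leftrightarrow v)\le Ce^{-c\,\mathrm{dist}(u,v)}$.*

*Proof.* Both $\mathbb E[x_u|y]$ and $\mathbb E[x_v|y]$ increase with $y$. Their covariance is nonnegative by FKG. The law of total covariance gives
$$\mathbb E\,\mathrm{Cov}(x_u,x_v|y)\le\mathrm{Cov}(x_u,x_v). \tag{6}$$

Let $u\ne v$ and $\eta>0$. With probability at least $1-2\Delta\eta$, every open edge $ab$ incident to $u$ or $v$ has $\xi_a\xi_b\ge\eta$. On that event, $u\leftrightarrow v$ implies that some $u'\in\mathsf B(u,1)$ and $v'\in\mathsf B(v,1)$ lie in the same cluster and have $|\xi_{u'}|,|\xi_{v'}|\ge\sqrt\eta$. Markov's inequality, (3), (6) and Lemma 9(a) yield
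$$\mathbb P(u\leftrightarrow v)\le2\Delta\eta+C\eta^{-1}(1-\gamma)^{\mathrm{dist}(u,v)}.$$
Take $\eta=(1-\gamma)^{\mathrm{dist}(u,v)/2}$. $\square$

**Proof of Theorem 4.** Fix an integer $L\ge1$, to be chosen later. Let $X_v$ be the event that an open path inside $\mathsf B(v,L)$ joins $v$ to a site at distance $L$. We first show that sites $v_1,\dots,v_m$ at mutual distances greater than $10L$ satisfy
$$\mathbb P\Big(\bigcap_iX_{v_i}\Big)\le(Ce^{-cL})^m, \tag{7}$$
with constants independent of $L$.

*Reduction to one sample.* For a site $v$, let $\mathsf S_v$ be the sites at distance $2L$. Define two laws of $x_{\mathsf B(v,L)}$:
$$q_v=p\big(\cdot\mid y_{\mathsf B(v,2L)},x_{\mathsf S_v}\big),\qquad \bar q_v=p\big(\cdot\mid y_{\mathsf B(v,2L)}\big).$$
Let $\phi_v$ be the probability of $X_v$ when the two samples are drawn independently from $\bar q_v$. Put
$$f_v(x,y)=\min\{1,\ \phi_v+\mathrm{TV}(q_v,\bar q_v)\}.$$
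Apply Lemma 11 and (4) to the model with $\tau=0$ outside $\mathsf B(v,2L)$. Absorbing powers of $L$ into the exponential, we obtain
$$\mathbb Ef_v\le Ce^{-cL}. \tag{8}$$

Return to the full model. Condition on $y$ and on both samples outside $\bigcup_i\mathsf B(v_i,2L-1)$. By the Markov property, the events $X_{v_i}$ are independent. On $\mathsf B(v_i,L)$, the samples are independent with laws $q_{v_i}$ evaluated at $(x,y)$ and at $(x',y)$. Replacing both laws by $\bar q_{v_i}$ shows that $X_{v_i}$ has conditional probability at most $f_{v_i}(x,y)+f_{v_i}(x',y)$.

Expand the product of these bounds. In each term, keep only the factors of whichever sample occurs at least $m/2$ times. Since $(x,y)$ and $(x',y)$ both have law (1),
$$\mathbb P\Big(\bigcap_iX_{v_i}\Big)\le2^m\max_{|\mathsf I|\ge m/2}\mathbb E\prod_{i\in\mathsf I}f_{v_i}(x,y). \tag{9}$$

*Decoupling under the prior.* The function $\hat f_v=\mathbb E[f_v|x]$ depends only on $x_{\mathsf B(v,2L)}$. Noise in disjoint balls is independent, so we may replace $f$ by $\hat f$ in (9).

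Let $\mathsf A_v$ be the sites at distance $4L$ from $v$. By Lemma 9(c),
$$\big|\mathbb E[\hat f_v|x_{\mathsf A_v}=b]-\mathbb E[\hat f_v|x_{\mathsf A_v}=0]\big|\le Ce^{-cL}(1+\|b\|).$$
Averaging over $b$ and using (8) bounds the second expectation by $Ce^{-cL}$. Hence, with $M=(8L+1)^D$,
$$\mathbb E[\hat f_v|x_{\mathsf A_v}=b]\le Ce^{-cL}(1+\|b\|)\le Ce^{-cL}\sqrt M\,\exp\Big(\frac{\gamma\|b\|^2}{4M}\Big).$$

Given the values on all the $\mathsf A_{v_i}$, the variables $\hat f_{v_i}$ are independent. These sets are disjoint and have at most $M$ sites each. Lemma 9(b), applied to their union with $\theta=1/M$, gives
$$\mathbb E\prod_{i\in\mathsf I}\hat f_{v_i}\le\big(C\sqrt{2M}\,e^{-cL}\big)^{|\mathsf I|}.$$
Together with (9), this proves (7).

*Cluster size.* If $|\mathsf K_v|>(2L+1)^D$, then $X_u$ holds for every $u\in\mathsf K_v$. Choose a maximal subset of $\mathsf K_v$ that contains $v$ and has mutual distances greater than $10L$. Its size $m$ is at least $|\mathsf K_v|/(20L+1)^D$. It is connected in the graph joining sites at distance at most $20L+1$, so there are at most $(e(40L+3)^D)^m$ candidates of size $m$.

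Fix $L=L(D,\gamma)$ so that this count times the bound (7) is at most $2^{-m}$. Summing over $m$ gives
$$\mathbb P(|\mathsf K_v|>j)\le Ce^{-cj}.$$

*Cluster load.* If $|\mathsf K_v|\le j$ and $\mathrm{load}(\mathsf K_v)>(4C_0+1)j$, then one of the samples has squared norm greater than $C_0j$ on a connected set of at most $j$ sites containing $v$. By Lemma 9(b), this has probability at most
$$2j(e\Delta)^j\,2^{j/2}e^{-\gamma C_0j/4}.$$
For a sufficiently large constant $C_0$, this is at most $e^{-j}$. Take $j=\lfloor\ell/(4C_0+1)\rfloor$. $\square$

**Proof of Theorem 5.** Let $P_{\mathsf B}$ be conditional expectation given the coordinates outside a block $\mathsf B$, and put
$$H=\max_{\mathsf B}|F-P_{\mathsf B}F|.$$
If two configurations $a,b$ agree outside one block, then
$$|F(a)-F(b)|\le H(a)+H(b). \tag{10}$$
The operator $P$ is an average of at most $|\mathsf U|R^D$ of these orthogonal projections. Hence $0\preceq P\preceq I$ and
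$$\nu(H^2)\le|\mathsf U|R^D\,\langle F,(I-P)F\rangle. \tag{11}$$

*A path between the samples.* Order the sites, and order the clusters by their first sites. There are $R^D$ translates $\sigma$ of the partition of $\mathbb Z^D$ into cubes of side $R$. For each translate, fix an order of the cubes meeting $\mathsf U$.

For $v\in\mathsf U$ and $0\le j\le|\mathsf U|$, let $\mathsf Q=\mathsf Q(v,\sigma,j)$ consist of all clusters preceding $\mathsf K_v$, together with the part of $\mathsf K_v$ in the first $j$ cubes of $\sigma$. There are at most $M=2|\mathsf U|^2R^D$ triples $(v,\sigma,j)$. Let $x^{\mathsf Q}$ equal $x'$ on $\mathsf Q$ and $x$ elsewhere, and let $\Gamma$ be the set of open edges leaving $\mathsf Q$. Call the triple *light* if
$$\sum_{ab\in\Gamma}(1+|\xi_a\xi_b|)\le g,\qquad g=D\Delta\ell/R.$$

Suppose every cluster has load at most $\ell$. The sum of $1+|\xi_a\xi_b|$ over the edges in a cluster is then at most $\Delta\ell$. Each edge is cut by at most a fraction $D/R$ of the translates. So each cluster has a translate for which all its triples are light.

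Using these translates, replace $x$ by $x'$ cluster by cluster, and within a cluster cube by cube. By (10) and Cauchy–Schwarz,
$$(F(x)-F(x'))^2\le4M\sum_{(v,\sigma,j)}H(x^{\mathsf Q})^2\,1\{\text{light}\}. \tag{12}$$

*The law of an intermediate state.* Fix a triple. The sets $\mathsf Q$ and $\Gamma$ are then functions of $\omega$ alone. On the light event, (5) gives $\mu_\omega\le e^g\mu_{\omega\setminus\Gamma}$. Moreover, $\mathsf Q$ is a union of clusters of $\omega\setminus\Gamma$. By Lemma 10,
$$\int H(x^{\mathsf Q})^2\,1\{\text{light}\}\,d\mu_\omega\le e^g\int H(x)^2\,d\mu_{\omega\setminus\Gamma}.$$
Only sets $\omega$ with $|\Gamma|\le g$ contribute. A given edge set equals $\omega\setminus\Gamma$ for at most $(1+\Delta|\mathsf U|)^g$ of them. Summing over $\omega$,
$$\mathbb E\big[H(x^{\mathsf Q})^2\,1\{\text{light}\}\big]\le\big(e(1+\Delta|\mathsf U|)\big)^g\,\nu(H^2).$$

Combine this with (11), (12) and $\mathrm{Var}_\nu F=\frac12\mathbb E(F(x)-F(x'))^2$. We obtain
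$$\mathrm{Var}_\nu F\le T\langle F,(I-P)F\rangle+\beta_\ell(\nu), \tag{13}$$
with $T$ as stated.

*Iteration.* Let $F_t=P^tF$, which also takes values in $[0,1]$, and let $a_t=\mathrm{Var}_\nu F_t$. By (13),
$$a_t-a_{t+1}=\langle F_t,(I-P^2)F_t\rangle\ge\langle F_t,(I-P)F_t\rangle\ge\frac{a_t-\beta_\ell(\nu)}T.$$
Thus $a_t\le\beta_\ell(\nu)+(1-1/T)^t$. $\square$

**Proof of Theorem 3.** Let $\nu_i(\cdot|y)$ be the posterior after $i$ installations, for $0\le i\le2d$. Let $\pi_i$ be the joint law obtained by drawing $y$ from the full model and then $x$ from $\nu_i(\cdot|y)$. Under $\pi_i$, the vector $x$ and the installed observations follow a model of the form (1).

The algorithm starts with law $\pi_0$. We show that stage $i$, started from $\pi_{i-1}$, ends within $\delta/(2d)$ of $\pi_i$. Markov kernels contract total variation, so the errors add to at most $\delta$. The data are never changed, so this joint distance equals the expected distance in the theorem.

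Let $v$ be the site installed at stage $i$, and let $\mathsf U=\mathsf B(v,r)$. Let $\alpha$ be the law after $x_v$ is resampled. Write $P$ for the block step on $\mathsf U$, and $\Pi$ for exact resampling of all of $\mathsf U$ under $\nu_i$.

*The start is warm.* Put $h=\sum_uw_{vu}x_u$ and $\bar y=\tau_v|y_v|/(1+\tau_v^2)$. Consider the conditional law of $x_v$ when $h=0$. Before and after the installation, it is a mixture of Gaussians of variance at most one, possibly including the spike. The component means are zero before the installation, and at most $\bar y$ in absolute value afterwards.

Let $\psi(h)$ be the new moment generating function of this law divided by the old one. Then
$$|\log\psi(h)|\le h^2/2+\bar y|h|\le h^2+\bar y^2.$$
The installation reweights the marginal law of $x_{-v}$ by $\psi(h)$. Therefore
$$\frac{d\alpha}{d\pi_i}=\frac{1/\psi(h)}{\mathbb E_{\pi_i}[1/\psi(h)\mid y]},$$
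and Jensen's inequality gives
$$\log\frac{d\alpha}{d\pi_i}\le h^2+\mathbb E_{\pi_i}[h^2|y]+2\bar y^2.$$

Each term on the right has an exponential tail under $\alpha$, with constants depending only on $D,\gamma$:

- For the first, use $h^2\le\|x_{\partial\{v\}}\|^2$ and Lemma 9(b) under $\pi_{i-1}$.
- For the second, use the same bound under $\pi_i$ and conditional Jensen.
- For the third, use $\bar y\le|x^*_v|+|z_v|$, where $x^*$ is the signal that generated $y$.

Hence, for every $\kappa\ge0$,
$$\alpha\big(d\alpha/d\pi_i>e^\kappa\big)\le Ce^{-c\kappa}. \tag{14}$$

*The window relaxes.* Apply Theorem 5 to $\nu_i(x_{\mathsf U}\mid y,x_{\mathsf V\setminus\mathsf U})$. Theorem 4, with $\tau=\infty$ outside $\mathsf U$, bounds the $\pi_i$-average of its $\beta_\ell$ by $C|\mathsf U|e^{-c\ell}$. So every $F(x,y)$ with values in $[0,1]$ satisfies
$$\|P^tF-\Pi F\|_{L^2(\pi_i)}^2\le C|\mathsf U|e^{-c\ell}+e^{-t/T}.$$
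With (14), this yields
$$\mathrm{TV}(\alpha P^t,\alpha\Pi)\le Ce^{-c\kappa}+e^\kappa\big(C|\mathsf U|e^{-c\ell}+e^{-t/T}\big)^{1/2}. \tag{15}$$

*The outside is already almost correct.* By the Markov property,
$$\mathrm{TV}(\alpha\Pi,\pi_i)=\mathbb E_y\,\mathrm{TV}\big(\nu_{i-1}(x_{\partial\mathsf U}|y),\,\nu_i(x_{\partial\mathsf U}|y)\big). \tag{16}$$

If the stage installs $\rho_v$, then $\nu_{i-1}=\nu_i(\cdot|x_v=0)$. Lemma 9(c) with $\mathsf A=\{v\}$, averaged over $x_v$, bounds (16) by $Cr^De^{-cr}$.

If the stage installs $y_v$, condition on the earlier observations. Then (16) is the expected distance between the joint law of $(y_v,x_{\partial\mathsf U})$ and the product of its marginals. By data processing, replacing $y_v$ with $x_v$ can only increase this distance. Equation (4) and Lemma 11 again give the bound $Cr^De^{-cr}$.

*Parameters.* First take $\kappa=r=\lceil C_1n\rceil$. Then take $\ell=C_2n$, with $C_2$ sufficiently large relative to $C_1$, and any $t\ge T\ell$. The sum of (15) and (16) is at most $\delta/(2d)$.

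Since $|\mathsf U|\le(2r+1)^D$, we have $\log(T\ell)\le Cn^{D/(D+1)}\log n$, so $t=\lceil\Phi\rceil$ suffices. Each block has at most $R^D\le Cn^{D/(D+1)}$ sites.

For spike and slab priors, a block is resampled exactly by listing its supports, computing their Gaussian integrals, and drawing from the chosen component. This costs at most $C\,2^{R^D}R^{3D}\le\Phi$ operations. $\square$

## Posterior inference for sparse structure

**Proof of Lemma 6.** Work in $L^2(p^\lambda)$. Let $P_v$ resample $x_v$, and let $P=d^{-1}\sum_vP_v$. These operators preserve increasing functions.

Put $h_v=(Wx)_v$. The conditional law of $x_v$ is a mixture of $\delta_0$ and $\mathcal N(h_v,1)$. For increasing $f\in L^2$, it follows that
$$\langle f,h_v-P_vx_v\rangle=\mathbb E\big[(P_vf)\,h_v\,1\{x_v=0\}\big]\ge0.$$
The inequality is FKG under $p^\lambda(\cdot|x_v=0)$, where $h_v$ is increasing and has mean zero.

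Define $u(f)_v=\langle f,x_v\rangle$. By FKG and the last inequality,
$$0\le u(Pf)\le(I-\Lambda/d)\,u(f)$$
entrywise. The matrix $I-\Lambda/d$ has norm at most $1-\gamma/d$. For $f_0=\sum_vx_v$, we conclude that
$$\langle f_0,P^tf_0\rangle=O\big((1-\gamma/d)^t\big)\quad\text{as }t\to\infty.$$

Let $F$ be centered and 1-Lipschitz for the $\ell_1$ norm. Both $f_0+F$ and $f_0-F$ are increasing and centered. FKG and self-adjointness give
$$0\le\langle f_0-F,P^t(f_0+F)\rangle=\langle f_0,P^tf_0\rangle-\langle F,P^tF\rangle.$$
Thus the spectral measure of $F$ is supported in $[0,1-\gamma/d]$. Multiples of such functions are dense among centered functions, so $P$ has spectral gap at least $\gamma/d$.

Apply this to $1\{N\ge k\}$. Its Dirichlet form is the stationary probability of a step from $N=k$ to $N=k-1$, which is at most $(k/d)\,p^\lambda(N=k)$. $\square$

**Proof of Theorem 7.** We choose $\lambda$ without looking at the data, and then use rejection.

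*Choosing $\lambda$.* Put $f(\lambda)=p^\lambda(N\ge k)$. Its derivative in $\log\lambda$ is $\mathrm{Cov}(1\{N\ge k\},N)\in[0,d]$.

Given the rest of the support, the odds of including a site equal $\lambda\sqrt{2\pi s^2}$. Here $s^2\in[1,1/\gamma]$ is that site's variance in the Gaussian component that includes it. Union bounds therefore give
$$f\big(\sqrt\gamma/(6d)\big)<\tfrac12<f(d).$$

Bisect this interval on the logarithmic scale. At each midpoint, estimate $f$ within $1/16$, using $Cn$ independent calls to Theorem 3 with $\tau=0$ and accuracy $1/32$. Stop when the estimate is within $3/16$ of $1/2$.

If all estimates are accurate, the derivative bound ensures that this happens within $Cn$ rounds, and we impose that cap. By Hoeffding's inequality, with probability at least $1-\delta/3$ the result satisfies $f(\lambda)\in[1/4,3/4]$. Lemma 6 then gives
$$p^\lambda(N=k)\ge\frac\gamma{6k}. \tag{17}$$
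This step takes time at most $d\,\Phi$.

*Rejection.* Draw from $p^\lambda(\cdot|y)$ until $N=k$, stopping after at most $M=\lceil18k/(\gamma\delta)\rceil$ draws. If all fail, return any $k$-sparse vector.

First suppose the draws are exact. An accepted draw has law $p_k(\cdot|y)$. Put $a(y)=p^\lambda(N=k|y)$. The law of $y$ under $p_k$ has density $a(y)/p^\lambda(N=k)$ with respect to its law under $p^\lambda$. By (17), this density is at most $6k/\gamma$, and
$$\mathbb E_{p_k}[1/a(y)]\le6k/\gamma.$$
So the expected number of draws is at most $6k/\gamma$, and all $M$ fail with probability at most $\delta/3$.

Now use Theorem 3 for each draw, with accuracy $\delta'=\gamma\delta/(18kM)$. The density bound shows that, under $p_k$, these draws can be coupled to exact ones except with probability $M(6k/\gamma)\delta'=\delta/3$.

The three errors sum to at most $\delta$. The expected number of draws is at most $6k/\gamma+2M\delta/3\le Ck$. Finally, $\log(d/\delta')\le Cn$, so each draw takes time at most $d\,\Phi$. $\square$

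**Proof of Theorem 8.** We reduce from deciding whether a graph $\mathcal G$ on $[m]$ has a clique of size $q$. We may assume that $m$ is large.

Let $\mathsf V=[m]^2\times\{0,1\}$, so $d=2m^2$. Represent vertex $i$ by the *wire*
$$\{(j,i,0):j\in[m]\}\cup\{(i,j,1):j\in[m]\}.$$
Its *wire edges* join consecutive sites of each line, and join $(i,i,0)$ to $(i,i,1)$. The wires are connected, have $2m$ sites each, and partition $\mathsf V$. For each edge $ij$ of $\mathcal G$ with $i<j$, add a *link* from $(j,i,0)$ to $(j,i,1)$.

Give wire edges weight $m^{-6}$ and links weight $m^{-8}$. Then $\|W\|\le3m^{-6}\le1/2$. Let $\deg v$ count the wire edges at $v$, and set
$$k=2mq,\qquad y_v=m^6-\tfrac14\deg v.$$

The posterior weight of a support $\mathsf s$ of size $k$ is proportional to
$$\det(2I-W_{\mathsf s\mathsf s})^{-1/2}\exp\Big(\tfrac12y_{\mathsf s}^\top(2I-W_{\mathsf s\mathsf s})^{-1}y_{\mathsf s}\Big).$$
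The determinant factor lies in $[3^{-d/2},1]$. Let $e(\mathsf s)$ count the links inside $\mathsf s$, and let $b(\mathsf s)$ count the wire edges leaving it. Expanding the inverse as $\frac12I+\frac14W_{\mathsf s\mathsf s}+O(m^{-12})$ shows that the exponent equals
$$\frac{km^{12}}4+\frac{m^4}4\Big(e(\mathsf s)-\frac{m^2}2\,b(\mathsf s)\Big)+O(m^2),$$
uniformly in $\mathsf s$.

If $b(\mathsf s)>0$, the bracket is at most $-m/2$. If $b(\mathsf s)=0$, then $\mathsf s$ is a union of $q$ wires, and the bracket counts the edges among the corresponding vertices of $\mathcal G$. Its maximizers thus represent the densest $q$-vertex subgraphs, and every other support scores at least one less.

There are at most $2^{2m^2}$ supports. The maximizers therefore carry posterior probability at least $1-\exp(-m^4/4+O(m^2))$. A sampler with error $1/4$ would find a $q$-clique with probability at least $2/3$ whenever one exists. Its answer can be checked, so $\mathrm{NP}=\mathrm{RP}$. $\square$
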